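\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{THEOREM}
\newtheorem{lemma}{LEMMA}
\newcommand{\I}{\mathbb{I}}
\newcommand{\TT}{\mathcal{T}}

\title{\bf How Many Time Points Does a Proper\\ Concordance Index Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The concordance index is maximised by using the true hazard rate as a time-varying risk score. Many survival models, however, report survival probabilities at only $r$ time points. We determine the worst-case order of the concordance that this costs. Suppose that any two hazard rates cross at most $k$ times, for a fixed $k\geq1$, that censoring is conditionally independent, and that the average fraction at risk at an event time is bounded away from zero. Then the discrete hazard on a grid of event-time quantiles loses $O(r^{-1}\log r)$, with no smoothness assumption and for any covariate space. This order cannot be improved. Even with a single crossing, every deterministic method that reads the true survival curves at $r$ times, however it chooses them and interpolates between them, loses order $r^{-1}\log r$ on some model. The upper bound rests on a new combinatorial result. If a ranking of $N$ objects changes by adjacent swaps, and each pair is swapped a bounded number of times, then the reciprocals of the swap positions sum to $O(N\log N)$. This removes the Davenport--Schinzel factor from the bound that follows from earlier work.
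\end{abstract}

\section{Introduction}
\label{sec:intro}

When hazard rates cross, the patients most at risk early in a study are not those most at risk later. A measure of discrimination should then allow the ranking of patients to change. \citet{GM} extended the C-index of \citet{Harrell} to general time-varying risk scores, and proved that it is maximised exactly by the scores that order individuals as their hazard rates do. They gave one theorem for continuous event times and another for discrete event times. Applications often fall between the two: events occur in continuous time, but predictions are available only on a grid. We ask how much of the result can be retained there.

Let $(X_i,U_i,Z_i)$, $i\in\mathbb{N}$, be independent copies of a lifetime, a censoring time and a covariate in a space $\mathcal{Z}$. Put $T_i=\min(X_i,U_i)$ and $D_i=\I(X_i\leq U_i)$. We assume throughout that $X_i$ and $U_i$ are independent given $Z_i$, and that $U_i\leq\TT<\infty$. Given $Z_i=z$, the lifetime has survival function $S(t|z)$ and a jointly measurable hazard rate $\alpha(t|z)$ that is integrable over $[0,\TT]$. For a measurable risk score $q:[0,\TT]\times\mathcal{Z}\to\mathbb{R}$, write
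\[
Q_{ij}(t)=\I[q(t|Z_i)>q(t|Z_j)]+\tfrac12\I[q(t|Z_i)=q(t|Z_j)].
\]
With $\pi_{comp}=P(D_1=1,T_1\leq T_2)$, assumed positive, the concordance index is
\[
C_q=E[\I(D_1=1,T_1\leq T_2)\,Q_{12}(T_1)]/\pi_{comp}.
\]
It is called proper if no other score gives a larger value. By Theorem 1 of \citet{GM}, $C_\alpha$ is proper. We call $C_\alpha-C_q$ the \emph{loss} of $q$. When $q$ is computed from the true model, the loss bounds the amount by which any rival model can overtake the true one in large samples.

Several familiar scores have positive loss. \citet{Blanche} showed that survival at a fixed time can favour an incorrect model, and \citet{Rindt} did the same for the index of \citet{Antolini}. \citet{NowakVila} studied optimal scores and excess risk when the score is constant in time. Predictions on a grid arise in piecewise exponential models \citep{Friedman} and in neural networks \citep{Lee,Gensheimer}. The closest work on choosing the grid is that of \citet{KB}. They proposed a grid of Kaplan--Meier quantiles and two interpolation schemes, and studied the effect of the grid size by simulation. We are not aware of an earlier rate, upper or lower, for the concordance lost to a grid.

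Our only structural assumption concerns crossings. We say that a model has \emph{at most $k$ crossings} if there are no $z,z'\in\mathcal{Z}$ and $k+2$ increasing times at which $\alpha(t|z)-\alpha(t|z')$ is non-zero and alternates in sign. Proportional hazards models with time-constant covariates have $k=0$. Weibull and Gompertz models, with both parameters depending arbitrarily on $z$, have at most one crossing. A Cox model whose coefficients are polynomials of degree $k$ in time has at most $k$.

We show that, for every fixed $k\geq1$, the worst-case loss with $r$ time points has order $r^{-1}\log r$, provided that the average fraction at risk at an event time is bounded away from zero. Section \ref{sec:upper} shows that the ordinary discrete hazard attains this order. Section \ref{sec:swaps} proves the combinatorial bound that is needed, which improves on what follows from \citet{Sharir}. Section \ref{sec:lower} constructs single-crossing models showing that no other grid or interpolation achieves a better order.

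\section{Discrete Hazards in Continuous Event Time}
\label{sec:upper}

Fix a grid $0=t_0<\dots<t_r=\TT$ with intervals $I_m=(t_{m-1},t_m]$. The discrete hazard score is
\[
h(t|z)=1-\frac{S(t_m|z)}{S(t_{m-1}|z)},\qquad t\in I_m .
\]
Only the predictions are discretised, so $C_h$ still uses the exact event times. Let
\[
\delta=P(D_1=1),\qquad \Delta=\max_m P(T_1\in I_m\mid D_1=1),\qquad \kappa=\pi_{comp}/\delta .
\]
The grid of quantiles of $T_1$ given $D_1=1$ has $\Delta=1/r$. The number $\kappa=P(T_2\geq T_1\mid D_1=1)$ is the average fraction of the population at risk when an event occurs. If censoring happens only at $\TT$, then $\kappa=1-\delta/2\geq1/2$.

\begin{theorem}\label{thm:upper}
For each $k\geq1$ there is a constant $B_k$ such that, for every model with at most $k$ crossings and every grid,
\[
C_\alpha-C_h\leq \frac{B_k}{\kappa}\,\Delta\log\frac{2}{\Delta}.
\]
In particular, the quantile grid gives $C_\alpha-C_h\leq B_k\log(2r)/(\kappa r)$.
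\end{theorem}

Some restriction on crossings is needed. Take $N$ equally likely groups and split each $I_m$ into $N$ equal parts. In the $z$th part, give group $z$ hazard $\eta$ and all other groups hazard $0$. Then $C_h=1/2$, whereas $C_\alpha\to1-1/(2N)$ as $\eta\to0$, however fine the grid.

The proof starts from a formula for the loss. Put $Y_i(t)=\I(T_i\geq t)$ and $\alpha_i(t)=\alpha(t|Z_i)$. Taking expectations in Lemma 1 of \citet{GM} gives $\pi_{comp}C_q=E\int_0^\TT Y_1Y_2\,\alpha_1Q_{12}\,dt$. Write $\alpha_1=\min(\alpha_1,\alpha_2)+(\alpha_1-\alpha_2)^+$. By symmetry and $Q_{12}+Q_{21}=1$, the contribution of the first term does not depend on $q$. Hence
\begin{equation}\label{eq:loss}
\pi_{comp}(C_\alpha-C_q)=E\int_0^\TT Y_1Y_2\,(\alpha_1-\alpha_2)^+\,Q_{21}\,dt .
\end{equation}
This already shows that $h$ has no loss when $k=0$.

Next, let $\lambda_i=Y_i\alpha_i$ be the intensity of individual $i$, and put
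\[
A_i^m=\int_{I_m}\lambda_i\,dt,\qquad R_{ij}^m=\int_{I_m}(\lambda_i-\lambda_j)^+dt .
\]
Then $EA_i^m=P(D_i=1,T_i\in I_m)\leq\delta\Delta$. The following lemma, proved in Appendix \ref{app:reduction}, attributes the loss to pairs whose intensities cross inside an interval.

\begin{lemma}\label{lem:reduction}
$\displaystyle \pi_{comp}(C_\alpha-C_h)\leq 2\delta\Delta+\sum_{m=1}^rE\min(R_{12}^m,R_{21}^m)$.
\end{lemma}

Crossings near the top of the ranking matter most, since a few individuals there may account for most of the events. To count crossings with the appropriate weights, consider a ranking of $N$ objects with position $1$ at the top. A \emph{swap at position $p$} exchanges the objects in positions $p$ and $p+1$.

\begin{theorem}\label{thm:swaps}
For each integer $s\geq1$ there is a constant $b_s$ with the following property. Let $N=n2^J$, with integers $n,J\geq1$. If a ranking of $N$ objects undergoes swaps at positions $p_1,p_2,\dots$, and no pair of objects is swapped more than $s$ times, then
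\[
\sum_l\frac{1}{\max(p_l,n)}\leq b_sNJ .
\]
\end{theorem}

Theorem \ref{thm:swaps} is proved in Section \ref{sec:swaps}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $J=\lceil\log_2(2/\Delta)\rceil$, $N=n2^J$ and $s=k+2$. Fix a realisation of $\lambda_1,\dots,\lambda_N$. We first turn it into a sequence of swaps.

The difference $\lambda_i-\lambda_j$ equals $\alpha_i-\alpha_j$ up to $\min(T_i,T_j)$ and has one weak sign afterwards. A sequence of times at which it strictly alternates in sign therefore has length at most $s$. The greatest length of such a sequence in $(0,t]$ is non-decreasing in $t$, and the difference has one weak sign on any interval where this length is constant. So we can refine the grid into finitely many cells, some possibly single points, on each of which every difference has one weak sign.

On each cell, rank the individuals by decreasing intensity. Individuals tied throughout a cell keep their order from the preceding cell, and are ordered arbitrarily in the first. A pair changes order only on entering a cell in which its difference takes the new sign strictly, and hence at most $s$ times. Join the rankings of consecutive cells by shortest sequences of swaps. Then no pair is swapped more than $s$ times.

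Consider the part of this sequence between the first and last cells of $I_m$. Let $H_m$ be its contribution to the sum in Theorem \ref{thm:swaps}, so that $\sum_mH_m\leq b_sNJ$. For $p\geq n$, this part has at most $pH_m$ swaps at positions up to $p$. Let $b(i)$ be the smallest position that $i$ occupies in this part. Then
\begin{equation}\label{eq:best}
\sum_{i<j}\min(R^m_{ij},R^m_{ji})\leq\int_{I_m}\ \sum_{i,j:\,b(j)\leq b(i)}(\lambda_i-\lambda_j)^+dt .
\end{equation}
Fix $t\in I_m$ and let $\sigma(i)$ be the position of $i$ at time $t$. Let $F(p)$ count the pairs $(i,j)$ with $\sigma(i)\leq p<\sigma(j)$ and $b(j)\leq b(i)$. We claim that
\begin{equation}\label{eq:F}
F(p)\leq(2n+4H_m)p .
\end{equation}
Any counted pair has $b(j)\leq\sigma(i)\leq p$. So a given $j$ occurs in at most $(p+1-b(j))^+$ pairs. In moving between positions $b(j)$ and $\sigma(j)$, it takes part in at least this many swaps at positions up to $p$. Each swap involves two individuals, so $F(p)\leq2pH_m$ if $p\geq n$. If $p<n$, every $j$ that occurs has $b(j)<n$ and occurs at most $p$ times. At most $2n$ of these $j$ have $\sigma(j)\leq2n$. Each of the others takes part in at least $n$ swaps at positions up to $2n$, so there are at most $4H_m$ of them. This proves \eqref{eq:F}.

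For $y>0$, the individuals with $\lambda_i(t)>y$ fill the first $p(y)$ positions, say. The integrand in \eqref{eq:best} equals $\int_0^\infty F(p(y))\,dy$, while $\int_0^\infty p(y)\,dy=\sum_i\lambda_i(t)$. Applying \eqref{eq:F} and summing over $m$ gives
\[
\frac1{N^2}\sum_m\sum_{i<j}\min(R^m_{ij},R^m_{ji})\leq 2^{1-J}\,\frac1N\sum_i\sum_mA_i^m+4b_sJ\max_m\frac1N\sum_iA_i^m .
\]
This holds for every realisation. Take expectations and let $n\to\infty$. By the law of large numbers in $L^1$,
\[
\tfrac12\sum_mE\min(R^m_{12},R^m_{21})\leq2^{1-J}\delta+4b_sJ\delta\Delta\leq(1+4b_sJ)\delta\Delta .
\]
Lemma \ref{lem:reduction} now gives $C_\alpha-C_h\leq(4+8b_sJ)\Delta/\kappa$.
\end{proof}

\section{Counting Crossings}
\label{sec:swaps}

Take $n=1$ in Theorem \ref{thm:swaps}, adding stationary objects at the bottom if $N$ is not a power of two. This gives $\sum_l1/p_l=O(N\log N)$ for fixed $s$. The order is attained already for $s=1$: moving each object in turn to the top makes $N-p$ swaps at position $p$.

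To compare this with earlier bounds, recall that a Davenport--Schinzel sequence of order $s$ has no equal neighbours and no alternating subsequence $abab\dots$ of length $s+2$. Let $\mathrm{DS}_s(N)$ be the greatest length of such a sequence on $N$ symbols. For $s\geq3$, the ratio $\mathrm{DS}_s(N)/N$ tends to infinity, at a rate governed by the inverse Ackermann function \citep{HS,Pettie}. \citet{Sharir}, using the sampling method of \citet{CS}, showed that the greatest possible number of swaps at positions up to $p$ has order $p^2\,\mathrm{DS}_s(N/p)$. Summing over dyadic $p$ gives $\sum_l1/p_l=O(\mathrm{DS}_s(N)\log N)$. Sharir's bound is sharp for each $p$ separately. Theorem \ref{thm:swaps} shows that, for $s\geq3$, a single sequence can attain it at only a vanishing fraction of the dyadic values of $p$.

The only result on these sequences that we use is $\mathrm{DS}_s(N)=O(N\log(1+N))$ for fixed $s$, which follows from the bound $O(N\log^*N)$ of \citet{Sz}. Here and in Appendix \ref{app:main}, $x\lesssim y$ means that $x\leq cy$ for a constant $c$ depending only on $s$.

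We arrange the swaps in a tree, in the manner of the shallow cuttings of \citet{Mat}. Each node $u$ is a run of consecutive swaps and has a depth $|u|\in\{0,\dots,J\}$. Its rankings are those immediately before or after one of its swaps. Put $n_j=N2^{-j}$ and $n_u=n_{|u|}$. Let $K(u)$ be the set of objects that occupy one of the first $n_u$ positions in some ranking of $u$.

The root is the whole sequence. A node of depth less than $J$ is cut into children from left to right, and a child $w$ is closed as soon as $|K(w)|=2n_w$. Such a child is called \emph{complete}. Any remaining swaps form one last child. A swap adds at most one object to $K(w)$, so every node has $|K(w)|\leq2n_w$. Also $K(w)\subseteq K(u)$ if $w$ is a child of $u$.

A node is \emph{under} $u$ if it is $u$ or a descendant of $u$. An object $a$ \emph{visits} $u$ if $a\in K(u)$. It \emph{reaches depth $j$ under $u$} if it visits a node of depth $j$ under $u$. For an integer $L\geq1$, define
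\[
V=\sum_un_u,\qquad V_L=\#\{(a,u):a\text{ reaches depth }|u|+L\text{ under }u\}.
\]

\begin{lemma}\label{lem:tree}
Every node has at most $d=16s+1$ children, and $V\lesssim L^2N+LV_L$.
\end{lemma}

\begin{proof}
Let $w$ be a complete node of depth $j$. After its first ranking, $n_j$ new objects enter the first $n_j$ positions. When the $l$th of these, $a$, enters, exactly $l$ objects $b$ that were there earlier in $w$ are outside. Call these pairs $\{a,b\}$ \emph{marked}. For a marked pair, $w$ has a ranking with $b$ but not $a$ in the first $n_j$ positions, and a later one with $a$ but not $b$ there. There are at least $n_j^2/2$ marked pairs, and each is swapped within $w$. At most $4n_j$ objects visit the parent of $w$, and they make at most $8sn_j^2$ swaps with one another. So the parent has at most $16s$ complete children.

Now fix $j\geq1$ and a node $u$ of depth $\max(j-L,0)$. Let $A$ be the set of objects that reach depth $j$ under $u$. Sample each member of $A$ independently with probability $1/(2n_j)$. The sample size $\nu$ has mean $\mu=|A|/(2n_j)\leq2^L$. The successive highest-ranked sampled objects form a Davenport--Schinzel sequence of order $s$. The highest-ranked sampled object changes within a complete node $w$ of depth $j$ under $u$ whenever the sample meets $K(w)$ in exactly a marked pair. This has probability at least
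\[
\frac{n_j^2}{2}\cdot\frac1{4n_j^2}\Bigl(1-\frac1{2n_j}\Bigr)^{2n_j-2}\geq\frac1{24}.
\]
The number of these complete nodes is therefore at most
\[
24\,E\,\mathrm{DS}_s(\nu)\lesssim E[\nu\log(1+\nu)]\leq\mu\log(2+\mu)\lesssim L|A|/n_j .
\]
The middle inequality is Jensen's inequality for the size-biased binomial distribution.

Let $c_j$ be the number of complete nodes of depth $j$. Summing over $u$ and $j$, with $|A|\leq N$ when $j<L$, gives $\sum_jc_jn_j\lesssim L^2N+LV_L$. Each node has at most one incomplete child, so $V\leq N+V/2+\sum_jc_jn_j$.
\end{proof}

The main step is a bound in the opposite direction, proved in Appendix \ref{app:main}.

\begin{lemma}\label{lem:main}
If $L$ is sufficiently large in terms of $s$, and $J\geq L^8$, then $V_L\lesssim NJ+V/L^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:swaps}]
For a swap at position $p$, choose $j<J$ with $n_{j+1}\leq\max(p,n)<n_j$, and charge the swap to the node $u$ of depth $j$ that contains it. Both swapped objects visit $u$. So $u$ is charged at most $2sn_u^2$ swaps, each of weight at most $2/n_u$, and the sum in the theorem is at most $4sV$.

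For $J\geq L^8$, Lemmas \ref{lem:tree} and \ref{lem:main} give $V\lesssim L^2N+LNJ+V/L$. Fixing $L$ large enough in terms of $s$ absorbs the last term, and so $V\lesssim NJ$. For $J<L^8$, the bound $V\leq N\sum_{j\leq J}d^j$ suffices.
\end{proof}

\section{Demonstration of Unavoidable Loss}
\label{sec:lower}

One might hope to improve on Theorem \ref{thm:upper} by moving the grid points, or by interpolating the survival curves and differentiating the result. The next theorem rules out both.

\begin{theorem}\label{thm:lower}
For each $r\geq1$ there is a model $M_r$, with finitely many groups, at most one crossing, and censoring only at $\TT$, for which the following holds on every grid with $r$ intervals.
\begin{enumerate}
\item[(a)] Under $M_r$, every risk score $q$ that is constant in time on each interval satisfies
\begin{equation}\label{eq:lower}
C_\alpha-C_q\geq\frac{\log_2(3r)}{13000\,r}.
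\end{equation}
\item[(b)] For an arbitrary risk score $q$, \eqref{eq:lower} holds under some model $M'$ with at most one crossing that has the same covariate distribution, the same censoring and the same values $S(t_m|z)$, for all $m$ and $z$, as $M_r$.
\end{enumerate}
\end{theorem}

In $M_r$, groups take turns to climb towards the top of the ranking, halving their distance from it at each stage. A climb crosses each other group at most once, but every halving calls for a new ranking.

\begin{proof}
Let $J$ be the least integer with $J2^J\geq12r$, so that $J\geq3$. Put $N=2^J$ and $\eta=1/(2J+2)$, and let $Z_i$ be uniform on $\{1,\dots,N\}$. After rescaling time we may take $\TT=NJ/2$. Divide $(0,\TT]$ into stages $(g,j)$ of unit length. Here $g$ runs through $N/2+1,\dots,N$ and, for each $g$, $j$ runs through $J-1,\dots,0$ in decreasing order. During stage $(g,j)$, set
\[
\alpha(t|z)=\begin{cases}
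2\eta\,2^{-j}, & (g-2^j\leq z<g)\\
\eta\,2^{-j}, & (z=g)\\
0, & (\text{otherwise}).
\end{cases}
\]

Let $z<z'$. While $g<z'$, we have $\alpha(t|z')=0\leq\alpha(t|z)$. When $g=z'$, group $z$ has the larger hazard as long as $2^j\geq z'-z$, and the smaller one afterwards. When $g>z'$, we have $\alpha(t|z')\geq\alpha(t|z)$. So there is at most one crossing.

The cumulative hazard of any group is at most $2\eta+2\eta J=1$, and hence $E[Y_1Y_2\mid Z_1,Z_2]\geq\exp(-2)$. In each stage, the hazards of the groups sum to at most $3\eta$. Therefore $\pi_{comp}\leq\delta\leq3\eta J/2$.

For (a), suppose that stages $(g,j+1)$ and $(g,j)$ lie in one grid interval. Take one of the $2^j$ groups $z$ with $2^j<g-z\leq2^{j+1}$. In the first stage, its hazard exceeds that of $g$ by $\eta2^{-j-1}$. In the second, the hazard of $g$ exceeds that of $z$ by $\eta2^{-j}$. The score compares these groups in the same way in both stages. They therefore contribute at least $\exp(-2)N^{-2}\eta2^{-j-1}$ to \eqref{eq:loss}, whether or not their scores are tied. Summing over $z$, the two stages contribute at least $\exp(-2)\eta/(2N^2)$.

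There are $(N/2)\lfloor J/2\rfloor\geq NJ/6$ disjoint pairs of stages of this form. At most $r\leq NJ/12$ of them have a grid point in their interior. Thus
\[
C_\alpha-C_q\geq\frac{NJ}{12}\cdot\frac{\exp(-2)\eta}{2N^2}\cdot\frac{2}{3\eta J}=\frac{\exp(-2)}{36N}.
\]
Minimality of $J$ gives $N<24r/(J-1)$, and $4^J\geq12r$ gives $J-1\geq\frac12\log_2(3r)$. Hence $N<48r/\log_2(3r)$, and \eqref{eq:lower} follows.

For (b), note that the groups can be ordered, with ties, in only finitely many ways. So each $I_m$ contains a set $E_m$ of positive Lebesgue measure on which $q$ induces a single ordering. Put $f(t)=|I_m|/|E_m|$ on $E_m$, and $f(t)=0$ outside these sets. Define $M'$ by
\[
\alpha'(t|z)=f(t)\,\alpha(\varphi(t)|z),\qquad\varphi(t)=\int_0^tf(y)\,dy .
\]
Since $\varphi$ is non-decreasing, $M'$ has at most one crossing. Its survival functions are $S(\varphi(t)|z)$, and $\varphi(t_m)=t_m$. The grid values are therefore unchanged, and so is $\pi_{comp}=\delta(1-\delta/2)$. Substituting $\varphi(t)$ for $t$ in \eqref{eq:loss} shows that the loss of $q$ under $M'$ equals the loss under $M_r$ of a score that uses the ordering from $E_m$ throughout $I_m$. Now apply (a).
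\end{proof}

Part (b) also covers adaptive methods. Suppose that a deterministic method reads $S(t|\cdot)$ at $\TT$ and at $r-1$ further times, each chosen in the light of the earlier answers, and then returns any risk score. Run it on $M_r$ to obtain a grid and a score $q$. On the corresponding model $M'$ it receives the same answers, so it returns the same $q$ and incurs the loss \eqref{eq:lower}. All of these models have $\kappa\geq1/2$, so the lower bound matches Theorem \ref{thm:upper} for every fixed $k\geq1$.

\section{Discussion}

Without crossings, a single time point is enough for a proper concordance index. Once one crossing is allowed, no finite number of time points is enough for all models. For fixed $k\geq1$ and $\kappa\geq1/2$, the number needed to guarantee a loss of at most $\varepsilon$ has order $\varepsilon^{-1}\log(1/\varepsilon)$ as $\varepsilon\to0$. Allowing further crossings changes only the constant.

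The optimal order is attained without smoothing or differentiating the survival curves. When censoring occurs only at $\TT$, our grid is the population version of that of \citet{KB}, and $h$ ranks individuals as their constant hazard interpolation does. Our results thus give a worst-case justification for that combination.

The bounds concern the approximation error for true survival curves, and do not include the error from estimating them. We have not optimised the constants, and the best dependence of $B_k$ on $k$ remains open. The lower bound uses many groups and unbounded hazard ratios, so smooth models or models with few groups may lose much less.

\appendix
\section{Appendix}

\subsection{Reduction to Intensities}
\label{app:reduction}

\begin{proof}[Proof of Lemma \ref{lem:reduction}]
Fix $m$ and put $\Lambda_i=\int_{I_m}\alpha_i\,dt$. On $I_m$ we have $h(t|Z_i)=1-\exp(-\Lambda_i)$. So this interval contributes at most $E\xi$ to \eqref{eq:loss}, where
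\[
\xi=\I(\Lambda_1\leq\Lambda_2)\int_{I_m}Y_1Y_2(\alpha_1-\alpha_2)^+dt .
\]
Suppose that $\xi>0$. Then $\Lambda_1\leq\Lambda_2$ and $T_1,T_2>t_{m-1}$. If $T_2\in I_m$, we use $\xi\leq A_1^m$. If $T_1\in I_m$ and $T_2>t_m$, then $\xi\leq\Lambda_1\leq\Lambda_2=A_2^m$. If both times exceed $t_m$, then $\xi=R_{12}^m$ and $R_{21}^m-R_{12}^m=\Lambda_2-\Lambda_1\geq0$. In all cases,
\[
\xi\leq A_1^m\I(T_2\in I_m)+A_2^m\I(T_1\in I_m)+\min(R_{12}^m,R_{21}^m).
\]
By independence, each of the first two terms has mean at most $\delta\Delta P(T_1\in I_m)$. Summing over $m$ completes the proof.
\end{proof}

\subsection{Long Visits in the Tree}
\label{app:main}

We use the tree of Section \ref{sec:swaps}. Beyond the bound on the number of children, the restriction on swaps enters only through the following lemma.

\begin{lemma}\label{lem:pack}
Let $x_0,\dots,x_s$ be nodes, none under another, and let $A$ be a set of objects. Suppose that, for each $l$, every $a\in A$ visits a node $w_l(a)$ under $x_l$ with $|A\cap K(w_l(a))|\leq y$, where $y\geq0$. Then $|A|\leq2(s+1)y$.
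\end{lemma}

\begin{proof}
Let $a,b\in A$. If $b\notin K(w_l(a))$ and $a\notin K(w_l(b))$, then each of $a,b$ is above the other in some ranking of $x_l$, so they are swapped within $x_l$. The runs $x_l$ are disjoint, so this cannot hold for all $s+1$ values of $l$. Thus every ordered pair $(a,b)$, including those with $a=b$, has $b\in K(w_l(a))$ or $a\in K(w_l(b))$ for some $l$. Counting pairs gives $|A|^2\leq2(s+1)|A|y$.
\end{proof}

For $u$ under $v$, a \emph{side node} of the path from $v$ to $u$ is a node off the path whose parent lies on the path and is not $u$. There are at most $d(|u|-|v|)$ side nodes, and none is under another. Put $G=d^s$. We use the following fact twice.
\begin{itemize}
\item[($*$)] Among more than $G$ nodes under $v$, none under another, there is one, $u$, such that at least $s+1$ side nodes of the path from $v$ to $u$ have one of the others under them.
\end{itemize}
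Indeed, if this failed, every path from $v$ in the subtree spanned by these nodes would branch at most $s$ times. That subtree would then have at most $d^s$ leaves.

The idea of the proof of Lemma \ref{lem:main} is as follows. An object that visits many nodes of one depth also visits many side branches. Lemma \ref{lem:pack} makes this rare if the branches are attached close together, because there are then few ways to choose them. For branches attached far apart, we sort the objects into classes according to the branches they use, and apply Lemma \ref{lem:pack} within each class. Most of the work lies in showing that a class is rarely concentrated in a few nodes.

\begin{proof}[Proof of Lemma \ref{lem:main}]
Put $V^*=V+NJ$.

\medskip\noindent\emph{Step 1: scales and items.}
Start from the least power of two exceeding $J$. Repeatedly replace the current value $W$ by the least power of two that is at least $\sqrt W$, stopping at the last value that is at least $L^2$. List the values in increasing order as $W_0,\dots,W_{i^*}$. Then $i^*\geq2$ and
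\[
L^2\leq W_0<L^4,\qquad W_i^2/2\leq W_{i+1}\leq W_i^2,\qquad J<W_{i^*}\leq2J .
\]
Choose $\omega$ uniformly from $\{0,\dots,W_{i^*}-1\}$. All expectations below are over $\omega$. The nodes of \emph{scale $i$} are the root and, if $i<i^*$, all nodes whose depth is congruent to $\omega$ modulo $W_i$. A node of scale $i+1$ is also a node of scale $i$. The \emph{window} of a node $v$ at scale $i$ consists of the nodes under $v$ of depth at most $|v|+2W_i$. Each node lies in at most four windows of each scale.

An \emph{item of scale $i$} is a pair $e=(a,v)$, where $v$ has scale $i$ and $a$ visits $v$. Items of different scales are regarded as distinct. For $i<i^*$, the \emph{parent item} of $e$ is the item $e'=(a,v')$ of scale $i+1$, where $v'$ is the deepest node of that scale with $v$ under it. The depth of $v'$ is determined by that of $v$, and $|v|-|v'|<W_{i+1}$. Hence the window of $v'$ contains that of $v$. We have
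\begin{equation}\label{eq:items}
E\,\#\{\text{items of scale }i+1\}\leq N+2V/W_{i+1}\lesssim V^*/W_i^2 .
\end{equation}
Call a family of items \emph{sparse} if, for every $i$, its expected number of members of scale $i$ is $\lesssim V^*/W_i^2$.

Put $\ell_0=L$ and $\ell_i=2W_{i-1}$ for $i\geq1$, so that $\ell_i\geq W_i^{1/4}$. An item $(a,v)$ of scale $i$ is \emph{tall} if $a$ reaches depth $|v|+\ell_i$ under $v$. A \emph{chain} is a sequence of items $e_i=(a,v_i)$, $i=0,\dots,i^*$, in which $e_0$ is a tall item of scale $0$ and $e_{i+1}$ is the parent item of $e_i$. In a chain, $|v_0|-|v_i|<W_i$. The expected number of chains is at least $V_L/W_0$. Since $W_0\geq L^2$, it suffices to prove
\begin{equation}\label{eq:goal}
E\,\#\{\text{chains}\}\lesssim NJ/W_0+V^*/W_0^2 .
\end{equation}

\medskip\noindent\emph{Step 2: bounded branching between consecutive scales.}
Call an item $(a,v)$ of scale $i<i^*$, with parent item $(a,v')$,
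\begin{itemize}
\item \emph{crowded} if $a$ reaches depth $|v|+\ell_i$ under each of $s+1$ side nodes of the path from $v'$ to $v$;
\item \emph{terminal} if $a$ does not reach depth $|v|+2W_i$ under $v'$.
\end{itemize}
For a given $v$, there are at most $(dW_{i+1})^{s+1}$ choices of $s+1$ side nodes. Apply Lemma \ref{lem:pack} to each choice, with $y=2n_v2^{-\ell_i}$. The number of crowded items of scale $i$ is then $\lesssim W_i^{2s+2}2^{-\ell_i}V$, so crowded items are sparse. By ($*$),
\begin{equation}\label{eq:branch}
\text{an item has at most $G$ tall, uncrowded child items at any one depth.}
\end{equation}
The terminal child items of $(a,v')$ lie less than $2W_i$ above the greatest depth that $a$ reaches under $v'$, so they occupy at most three depths. By \eqref{eq:items} and \eqref{eq:branch}, the items that are tall, uncrowded and terminal are sparse.

Call a chain \emph{clean below $i$} if none of $e_0,\dots,e_{i-1}$ is crowded or terminal. The parent item of a non-terminal item is tall, so $e_0,\dots,e_i$ are then all tall. Given $e_i$, there are at most $2W_i/W_0$ choices for $|v_0|$, and this depth determines the others. By \eqref{eq:branch}, at most $2G^iW_i/W_0$ chains through $e_i$ are clean below $i$.

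Now fix a sparse family, and consider the chains that, for some $i$, are clean below $i$ and have $e_i$ in the family. Their expected number is
\begin{equation}\label{eq:discard}
\lesssim\sum_i\frac{V^*}{W_i^2}\cdot\frac{G^iW_i}{W_0}\lesssim\frac{V^*}{W_0^2},
\end{equation}
because $W_{i+1}/W_i\geq2G$ when $L$ is large. Such chains can be discarded in proving \eqref{eq:goal}. Applying this to the first crowded or terminal item of a chain, we discard all chains that contain either kind. The remaining chains are clean below every $i$. So from now on we may discard those that meet any given sparse family.

\medskip\noindent\emph{Step 3: classes.}
Let $e=(a,v)$ have scale $i\leq i^*-2$, with parent and grandparent items $(a,v')$ and $(a,v'')$. The \emph{label} of $e$ is the leftmost side node of the path from $v''$ to $v'$ under which $a$ reaches depth $|v|+2W_i$. The label is empty if there is no such node, or if $i>i^*-2$. For given $v$ and $i$, there are at most $dW_i^4$ possible labels.

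The \emph{class} $A_e$ consists of those $b\in K(v)$ for which $(b,v)$ and its ancestor items have the same labels, scale by scale, as $e$ and its ancestor items. At each scale, the classes at $v$ partition $K(v)$, and $A_e\subseteq A_{e'}$. Define the density of the class at a node $u$ by
\[
\rho_e(u)=|A_e\cap K(u)|/n_u .
\]
For any $u$, the densities of the different classes at $v$ sum to at most $2$.

We now define four sparse families. In each case $e=(a,v)$ has scale $i$, and $W=W_i$.

(i) The item is \emph{thin} if $i<i^*$ and $\rho_e(v)<W^{-6}\max\{\rho_{e'}(v),\rho_{e'}(v')\}$. Each class at $v'$ gives rise to at most $dW^4$ classes at $v$. So there are at most $4dn_v/W^2$ thin items at $v$.

(ii) The item is \emph{heavy} if $a$ visits more than $W^2$ nodes of the window of $v$. Each node lies in at most four windows, so there are at most $8V/W^2$ heavy items of scale $i$.

For the other two families, let $K^v(u)$ be the set of $b\in K(u)$ for which $(b,v)$ is not heavy. For $u,w$ in the window of $v$, say that $u$ is \emph{linked} to $w$ if
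\[
|K^v(u)\cap K^v(w)|>W^{-s-3}n_u .
\]

(iii) The item is \emph{flanked} if it is not heavy and $a$ visits a node $u$ of the window with one of two properties. Either $u$ is not linked to itself, or, under each of $s+1$ side nodes of the path from $v$ to $u$, the object $a$ visits a node of the window to which $u$ is not linked. For given $v$ and $u$, the first case accounts for at most $W^{-s-3}n_u$ objects. For each choice of side nodes, the objects in the second case lie in $K^v(u)$, so Lemma \ref{lem:pack} applies with $y=W^{-s-3}n_u$. There are at most $(2dW)^{s+1}$ choices. Summing over $v$ and $u$ gives $\lesssim V/W^2$ flanked items.

(iv) The item is \emph{skewed} if $a$ visits nodes $u,w$ of the window such that $u$ is linked to $w$ and $\rho_e(w)\geq W^{s+9}\rho_e(u)$. For given $u$ and $w$, the classes satisfying this inequality contain at most $2W^{-s-9}n_u$ visitors of $u$ in total. Moreover,
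\[
\sum_{(u,w):\ u\text{ linked to }w}n_u\leq W^{s+3}\sum_{u,w}|K^v(u)\cap K^v(w)|\leq W^{s+7}|K(v)|,
\]
since each object counted in the middle sum visits at most $W^2$ nodes of the window. So there are at most $4n_v/W^2$ skewed items at $v$.

We discard all chains that contain a thin, heavy, flanked or skewed item.

\medskip\noindent\emph{Step 4: class densities rarely rise.}
Put $\beta=2s+25$. Call an item $e=(a,v)$ of scale $i$ \emph{rising} if $a$ visits a node $w$ of its window with $\rho_e(w)>W_i^\beta\rho_e(v)$. An item of scale $i^*$ is never rising, because $\rho_e(v)=1$ and $\rho_e\leq2$.

Let $e'=(a,v')$ have scale $i+1$, and suppose that it is not heavy, flanked, skewed or rising. We claim that the number of its child items that are rising and not thin is bounded in terms of $s$.

Write $\rho=\rho_{e'}$ and $W=W_i$. For such a child item $e=(a,u)$, let $w(u)$ be a node showing that it is rising. Both $u$ and $w(u)$ are in the window of $v'$. Since $e$ is not thin and $e'$ is not rising,
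\[
\rho(w(u))\geq\rho_e(w(u))>W^{\beta-6}\rho(u),\qquad W^{-6}\rho(v')\leq\rho_e(u)\leq\rho(u)\leq W^{2\beta}\rho(v').
\]
Split these nodes $u$ into $2\beta+7$ groups, in each of which $\rho(u)$ varies by a factor of at most $W$. For any $u,\tilde u$ in one group,
\[
\rho(w(\tilde u))\geq W^{\beta-7}\rho(u)\geq W_{i+1}^{s+9}\rho(u).
\]
As $e'$ is not skewed, $u$ is not linked to $w(\tilde u)$ in the window of $v'$. As $e'$ is not flanked, this has two consequences. First, $u$ is linked to itself, and hence to every node on the path from $v'$ to $u$, so no $w(\tilde u)$ lies on this path. Second, at most $s$ side nodes of this path have some $w(\tilde u)$ under them.

By ($*$) and the second consequence, a subset of the group in which no node is under another has at most $G$ members. Suppose next that the group contained distinct nodes $u_0,\dots,u_{4s+4}$, each under the preceding one. Put $u=u_{4s+4}$. For $l=0,4,\dots,4s$, the node $w(u_l)$ is under $u_l$, is off the path to $u$, and has depth at most $|u_l|+2W<|u_{l+4}|$. It is therefore under a side node whose parent has depth in $[\,|u_l|,|u_{l+4}|)$. This gives $s+1$ distinct side nodes, a contradiction. Sorting the nodes of a group by their number of ancestors in the group, we see that it has at most $(4s+4)G$ members. This proves the claim.

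By \eqref{eq:items}, the child items counted in the claim form a sparse family. If a remaining chain contains a rising item, then its rising item of largest scale belongs to this family. We discard these chains too, and call those that are left \emph{good}.

\medskip\noindent\emph{Step 5: good chains with more than $s$ non-empty labels.}
Fix a class $A$ at a node $v_0$ of scale $0$. Its members have the same labels at all scales. Suppose that at least $s+1$ of these labels are non-empty, and select $s+1$ of them. The label at scale $i$ has a parent of depth in $[\,|v_{i+2}|,|v_{i+1}|)$. So the selected labels are distinct side nodes of the path from the root to $v_0$.

Let $A'$ be the set of $a\in A$ for which $(a,v_0)$ starts a good chain. Under a selected label of scale $i$, each $a\in A'$ visits a node $w$ of depth $|v_i|+2W_i\geq|v_0|+W_i$. This node is in the window of $v_{i+2}$. Since $e_{i+2}$ is not rising and none of $e_0,\dots,e_{i+1}$ is thin,
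\begin{align*}
|A'\cap K(w)|\leq\rho_{e_{i+2}}(w)\,n_w&\leq W_{i+2}^\beta\,\rho_{e_{i+2}}(v_{i+2})\,2^{-W_i}n_{v_0}\\
&\leq W_{i+2}^\beta(W_0\cdots W_{i+1})^6\,2^{-W_i}|A|\\
&\leq W_i^{4\beta+36}\,2^{-W_i}|A|\leq|A|/W_0^2 .
\end{align*}
The last line uses $W_0\cdots W_{i+1}\leq W_{i+1}^3$, which follows from $W_{l+1}\geq W_l^{3/2}$, and that $L$ is large. Lemma \ref{lem:pack} gives $|A'|\lesssim|A|/W_0^2$. Summing over classes and nodes, the number of these chains is $\lesssim V/W_0^2$.

\medskip\noindent\emph{Step 6: good chains with at most $s$ non-empty labels.}
Fix the object $a$ and the depth $|v_0|$, which fixes all the depths $|v_i|$. The chains in question form a tree of items, rooted at scale $i^*$. By \eqref{eq:branch}, each item has at most $G$ children in this tree.

Suppose that a chain passes through an item $e_{i+2}$ that has a second child $(a,\tilde v)\neq e_{i+1}$ in this tree. Then $\tilde v$ is under a side node of the path from $v_{i+2}$ to $v_{i+1}$. The item $(a,\tilde v)$ has a non-terminal child item of depth $|v_i|$, so $a$ reaches depth $|v_i|+2W_i$ under $\tilde v$. Hence the label of $e_i$ is non-empty.

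Each chain therefore meets at most $s$ branching items of scale at least $2$, and at most one of scale $1$. So the tree contains at most $G^{s+1}$ chains. There are $N$ choices of $a$ and at most $J/W_0+2\leq3J/W_0$ choices of $|v_0|$, which gives $\lesssim NJ/W_0$ chains. Together with Step 5 and the bounded number of applications of \eqref{eq:discard}, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
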